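# Empirical Bayes with any linear covariance structure: A polynomial-time extension of the Efron–Morris rule

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A normal vector of length $N\ge3$ is observed with known error covariance. Its mean has a normal prior, whose covariance matrix is unknown but lies in a given linear space of dimension $d$. This covers collections of linear models with arbitrary designs and crossed layouts with arbitrary cell counts, where the likelihood may have many local maxima.

A randomized estimator is constructed which runs in polynomial time and dominates the Gauss–Markov estimator in standardized squared error. Its Bayes risk is within $Cd(\log\tau)^{1/2}$ of that of the Bayes rule, where $\tau$ is the total standardized variance of the data and $C$ is an absolute constant. The factor $d$ cannot in general be reduced. If learning parity with noise is hard, then no polynomial-time estimator comes comparably close to the best rule of the Bayes family for every fixed mean.

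*Some key words:* Compound decision problem; Computational complexity; Empirical Bayes; Linear mixed model; Log-concave sampling; Stein's estimator; Variance components.

## 1. INTRODUCTION

A statistician who has fitted the same $p$ regression coefficients in $k$ independent experiments has reason to pool them, although their designs will seldom be the same. Let the $i$th experiment have design matrix $F_i$, coefficient vector $b_i$ and standard normal errors. After an orthogonal reduction $F_i$ has full row rank, and the data

$$x_i\sim\mathcal N(F_ib_i,\,I)\quad(i=1,\dots,k)\tag{1·1}$$

are the Gauss–Markov estimates of $\theta_i=F_ib_i$. In the empirical Bayes model the $b_i$ are independent $\mathcal N_p(0,A_0)$ vectors, with $A_0$ unknown.

Stacking the vectors gives a special case of

$$x\mid\theta\sim\mathcal N_N(\theta,I),\qquad\theta\sim\mathcal N_N(0,A),\qquad A\in\mathcal L.\tag{1·2}$$

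Here $\mathcal L$ is a known linear space of symmetric matrices, of dimension $d$, and $A\ge0$ is unknown. We assume throughout that $N\ge3$ and that $I\in\mathcal L$; the latter can be arranged by raising $d$ by one. In (1·1), $A$ has diagonal blocks $F_iA_0F_i'$, so $d\le\frac12p(p+1)+1$. No independent blocks are assumed in (1·2).

The risk of a rule $\delta$ is $R(\theta,\delta)=E_\theta|\delta-\theta|^2$, the expectation including any randomization. A known error covariance $D$, with loss $(\delta-\theta)'D^{-1}(\delta-\theta)$, reduces to this case. The usual estimator $\delta^0=x$ has risk $N$. Write

$$\Sigma=I+A,\qquad B=\Sigma^{-1},\qquad\tau=\operatorname{tr}\Sigma .$$

If $A$ were known, the Bayes rule $\delta^A=(I-B)x$ would save $\operatorname{tr}B$ in Bayes risk. The part of this saving which $\delta$ forgoes is its *regret*,

$$REG(A,\delta)=E_A|\delta-\theta|^2-E_A|\delta^A-\theta|^2=E_A|\delta-\delta^A|^2,\tag{1·3}$$

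where $E_A$ refers to (1·2). Its relative savings loss is $REG(A,\delta)/\operatorname{tr}B$.

When all the designs are identical and $k>p+1$, Efron & Morris (1972) gave an explicit rule which dominates $\delta^0$ and has relative savings loss $(p+1)/k$. Its regret is therefore at most $p(p+1)$, twice the number of unknown prior parameters. Their construction rests on a Wishart sufficient statistic, which disappears when the designs differ. In practice one then maximizes a likelihood or restricted likelihood (Patterson & Thompson, 1971; Laird & Ware, 1982), or minimizes an unbiased estimate of risk. These optimization problems are not convex. The question is whether the two guarantees can be retained by a rule that one is sure of being able to compute.

The rule $\delta^1$ proposed here averages $(I-S_t^{-1})x$ over a short sequence of random matrices $S_t$. Each is drawn from the set

$$\mathcal K=\{S\in\mathcal L:S\ge I\}$$

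with density proportional to

$$\exp\big[-\beta_t\{\operatorname{tr}(P_{t-1}S)+x'S^{-1}x\}\big],\tag{1·4}$$

where $P_{t-1}$ is $S_{t-1}^{-1}$ plus a small multiple of $I$. These densities are log-concave. The constants are specified in §§2 and 3, and require no knowledge of $A$. We prove the following for every $\mathcal L$.

(i) For every $A\ge0$ in $\mathcal L$, $REG(A,\delta^1)\le Cd(\log\tau)^{1/2}$, with $C$ an absolute constant.

(ii) For every $\theta$, $R(\theta,\delta^1)<N$.

(iii) Both statements hold for a version of $\delta^1$ computed in polynomial time.

Time means the number of arithmetic operations, comparisons, evaluations of elementary functions and random draws. It is called polynomial if it is bounded by a polynomial in $\log(N+|x|^2)$ and the number of entries in a spanning set for $\mathcal L$.

For example, suppose each $F_i$ has rank $p$ and the Bayes rule saves a fixed fraction of the risk. The relative savings loss is then $O\{p(\log\tau)^{1/2}/k\}$, whatever the designs.

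With identical designs, the rule of Efron and Morris is also nearly as good as the best $\delta^A$ for each fixed $\theta$. We show in §8 that, under a standard assumption of complexity theory, this property cannot be extended to unequal designs in polynomial time. The empirical Bayes problem and its compound decision counterpart thus differ in computational difficulty.

The closest earlier guarantees are of three kinds. Kneip (1994) and Bellec & Yang (2020) treat ordered families of linear rules, which include one unknown variance component; Bellec and Yang obtain bounded regret by convex programming. Dai et al. (2014) and Bellec (2018) match the best of $M$ given linear rules at a cost of order $\log M$. Applied to a grid of prior covariances this gives a regret of $d$ times a logarithm, but takes time exponential in $d$. Xie, Kou & Brown (2012) and Brown, Mukherjee & Weinstein (2018) prove asymptotic optimality, in one-way and two-way layouts, for the global minimizer of estimated risk.

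The marginal model $x\sim\mathcal N(0,\Sigma)$ is the linear covariance model of Anderson (1973). Zwiernik, Uhler & Richards (2017) show that its likelihood behaves like a concave function once about $14N$ independent copies of $x$ are available. We have one copy. We know of no earlier polynomial-time rule satisfying (i) for general $\mathcal L$.

Several ingredients are borrowed. The mode of (1·4) is essentially a step of the concave–convex iteration for the likelihood (Yuille & Rangarajan, 2003; Wipf & Nagarajan, 2008). Lemma 1 is akin to the bound of Kalai & Vempala (2006) for simulated annealing. Limiting the bias of an adaptive procedure through the information it extracts is an idea of Russo & Zou (2016), and Hannun, Guo & van der Maaten (2021) measure such leakage by Fisher information. The square root of a logarithm also arises, for a similar reason, in the private covariance estimator of Kamath et al. (2019).

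Our constants are large, and no claim is made about numerical performance. We do not know whether the factor $(\log\tau)^{1/2}$ is needed in polynomial time.

## 2. THE SAMPLING RULE

Fix a number $L\ge1$, to be thought of as an upper bound for $\log\tau$. Put

$$\lambda=e^{-L},\qquad\eta=\frac1{16(L+1)},$$

and let $T$ be the least integer with $(1+\eta)^T\ge2N$, so that $T=O(L\log N)$. Define

$$w_t=\frac{\eta(1+\eta)^{t-1}}{(1+\eta)^T-1},\qquad\beta_t=\tfrac18w_t^{1/2}\quad(t=1,\dots,T).\tag{2·1}$$

The $w_t$ sum to one, and $w_T\le2\eta/(1+\eta)$. Summing a geometric series gives

$$\frac\eta{4N}\le w_1\le\frac\eta N,\qquad\sum_tw_t^{1/2}\le3\eta^{-1/2}=12(L+1)^{1/2}.\tag{2·2}$$

Start from $B_0=0$ and $P_0=\lambda I$. For $t=1,\dots,T$, draw $S_t$ from the density (1·4) with respect to $d$-dimensional Lebesgue measure on $\mathcal K$, and set

$$B_t=S_t^{-1},\qquad P_t=B_t+\lambda I,\qquad u_t=B_tx.$$

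The set $\mathcal K$ has interior points, such as $2I$, and the density is integrable because $P_{t-1}\ge\lambda I$. The resulting estimate of $B$ is

$$\hat B_L=\sum_tw_tB_t,\qquad0\le\hat B_L\le I.\tag{2·3}$$

Let $E_{t-1}$ denote expectation given $x,S_1,\dots,S_{t-1}$. The first lemma replaces the equations that would characterize an exact optimum.

**LEMMA 1.** *For every $\Sigma\in\mathcal K$,*

$$E_{t-1}\big[\operatorname{tr}\{P_{t-1}(S_t-\Sigma)\}-u_t'(S_t-\Sigma)u_t\big]\le d/\beta_t.\tag{2·4}$$

*Moreover*

$$E_{t-1}|u_t|^2\le\operatorname{tr}P_{t-1}.\tag{2·5}$$

*Proof.* Write (1·4) as $e^{-U(S)}$. The derivative of $U$ at $S$ in the direction $H$ is $\beta_t\{\operatorname{tr}(P_{t-1}H)-u'Hu\}$, where $u=S^{-1}x$. Since $|u|\le|x|$, $U$ is Lipschitz on $\mathcal K$.

Let $\psi$ be an affine map of $\mathcal K$ into itself with Jacobian $c>0$. A change of variables gives $c\int_{\mathcal K}e^{-U\circ\psi}\le\int_{\mathcal K}e^{-U}$. By Jensen's inequality,

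$$E_{t-1}\big[U\{\psi(S_t)\}-U(S_t)\big]\ge\log c.$$

Take $\psi(S)=S+s(\Sigma-S)$, for which $c=(1-s)^d$. Dividing by $s$ and letting $s\downarrow0$ gives (2·4), by dominated convergence. The choice $\psi(S)=S+sI$, with $c=1$, gives (2·5). ∎

The matrices $S_t$ are fitted to the same data to which they are applied, and we must bound the resulting bias. Let $q(\omega\mid x)$ be the conditional density of the whole path $\omega=(S_1,\dots,S_T)$. Since $P_{t-1}$ is a function of $\omega$ alone, differentiating (1·4) and its normalizing constant gives

$$\xi=\nabla_x\log q(\omega\mid x)=-2\sum_t\beta_t(u_t-E_{t-1}u_t).\tag{2·6}$$

Write $|v|_G^2=v'Gv$.

**LEMMA 2.** *For any fixed $G\ge0$ and any vector $v$ depending only on $x$,*

$$E(|\xi|_G^2\mid x)\le\frac1{16}\sum_tw_tE(|u_t-v|_G^2\mid x).\tag{2·7}$$

*If $H=H(\omega)$ is a bounded matrix function, then $g(x)=E(Hx\mid x)$ is continuously differentiable, with derivatives of polynomial growth, and*

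$$\operatorname{div}g(x)=E(\operatorname{tr}H+\xi'Hx\mid x).\tag{2·8}$$

*Proof.* Given $x$, the terms of (2·6) are martingale differences, and hence orthogonal. Replacing $E_{t-1}u_t$ by $v$ can only increase their second moments. As $4\beta_t^2=w_t/16$, this proves (2·7).

Next, $|\xi|\le2|x|\sum\beta_t$ for every path. The ratio $q(\omega\mid y)/q(\omega\mid x)$ is therefore bounded, uniformly in $\omega$, for $y$ near $x$. We may differentiate $\int H(\omega)x\,q(\omega\mid x)\,d\omega$ under the integral sign, which gives (2·8). ∎

Under the marginal distribution $x\sim\mathcal N(0,\Sigma)$, integration by parts (Stein, 1981) gives $E_A(x'Bg)=E_A(\operatorname{div}g)$. Apply (2·8) to $\Sigma H$ and use the Cauchy–Schwarz inequality. The result is

$$E_A\{\operatorname{tr}(\Sigma H)-x'Hx\}=-E_A(\xi'\Sigma Hx)\le\big(J\,E_A|Hx|_\Sigma^2\big)^{1/2},\tag{2·9}$$

where $J=E_A|\xi|_\Sigma^2$. By (2·7), $J$ is itself a small fraction of the error of the rule. This will allow the bias to be absorbed.

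## 3. THE REGRET

We first bound a loss which is stronger than (1·3), since $\Sigma\ge I$. Define

$$\ell_t=E_A|(B_t-B)x|_\Sigma^2,\qquad\ell=\sum_tw_t\ell_t .$$

These are finite, and by convexity $E_A|(\hat B_L-B)x|_\Sigma^2\le\ell$.

**THEOREM 1.** *If $\Sigma\in\mathcal K$ and $\operatorname{tr}\Sigma\le e^L$, then*

$$\ell\le200\,d\,(L+1)^{1/2}.\tag{3·1}$$

*Proof.* Taking $G=\Sigma$ and $v=Bx$ in (2·7) gives $J\le\ell/16$. We follow the progress of the sequence by means of

$$M_t=\Sigma^{1/2}P_t\Sigma^{1/2},\qquad D_t=E_A(\operatorname{tr}M_t-\log\det M_t-N)\ge0.$$

Since $S_t\ge P_t^{-1}$, and $m\ge1+\log m$ for $m>0$,

$$\operatorname{tr}(P_{t-1}S_t)\ge\operatorname{tr}(P_{t-1}P_t^{-1})\ge N+\log\det P_{t-1}-\log\det P_t.$$

Substitute this in (2·4), and note that $u_t'S_tu_t=x'B_tx$. We obtain

$$E_A(u_t'\Sigma u_t-x'B_tx)\le d/\beta_t+D_{t-1}-D_t+E_A\operatorname{tr}(P_t\Sigma)-N.$$

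Now $\ell_t=E_A(u_t'\Sigma u_t-2x'B_tx)+N$ and $\lambda\operatorname{tr}\Sigma\le1$, so

$$\ell_t\le d/\beta_t+D_{t-1}-D_t+1+E_A\{\operatorname{tr}(B_t\Sigma)-x'B_tx\}.$$

By (2·9) with $H=B_t-B$, the last expectation is at most $(J\ell_t)^{1/2}$. Multiply by $w_t$ and sum, using (2·2), the relation $w_{t+1}-w_t=\eta w_t$, and $\sum w_t(J\ell_t)^{1/2}\le(J\ell)^{1/2}\le\frac14\ell$. This gives

$$\ell\le96\,d(L+1)^{1/2}+1+\tfrac14\ell+w_1D_0+\eta\sum_tw_tD_t.\tag{3·2}$$

The eigenvalues of $M_0=\lambda\Sigma$ lie in $[e^{-L},1]$. Hence $D_0\le NL$ and $w_1D_0\le\frac1{16}$.

It remains to bound $D_t$ in terms of $\ell_t$. Let $f(m)=\min\{|m-1|,(m-1)^2\}$. Then

$$m-1-\log m\le(L+1)f(m)\qquad(m\ge e^{-L}).\tag{3·3}$$

For $m\ge1$ the left side is at most $f(m)$. For $m<1$ it equals $\sum_{j\ge2}(1-m)^j/j$, which is at most $(1-m)^2(1-\log m)$. All eigenvalues of $M_t$ are at least $e^{-L}$, so $D_t\le(L+1)E_A\operatorname{tr}f(M_t)$.

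Put $z=\Sigma^{-1/2}x$ and $m_t=E_A|(M_t-I)z|^2$. Since $(M_t-I)z=\Sigma^{1/2}(B_t-B+\lambda I)x$,

$$m_t\le2\ell_t+2\lambda^2\operatorname{tr}(\Sigma^2)\le2\ell_t+2.$$

Both $f(m)$ and $f(m)^2$ are at most $(m-1)^2$. Thus (2·9), with $H=\Sigma^{-1/2}f(M_t)\Sigma^{-1/2}$, yields

$$E_A\operatorname{tr}f(M_t)\le m_t+(Jm_t)^{1/2}\le3\ell_t+3+\tfrac1{32}\ell .$$

Consequently

$$\sum_tw_tD_t\le(L+1)(4\ell+3).\tag{3·4}$$

The last term of (3·2) is therefore at most $\frac14\ell+\frac3{16}$. We conclude that $\frac12\ell\le96\,d(L+1)^{1/2}+\frac54$, which implies (3·1). ∎

The same sequence estimates the marginal distribution, from any number of observations.

**COROLLARY 1.1.** *Let $n\ge1$ independent vectors have distribution $\mathcal N(0,\Sigma)$, where $\Sigma\in\mathcal K$ and $\operatorname{tr}\Sigma\le\kappa$ for a known $\kappa$. Apply the rule to the stacked vector, with the space $I_n\otimes\mathcal L$ and $L=\log(n\kappa)$. Define $\hat\Sigma$ by $I_n\otimes\hat\Sigma^{-1}=\hat B_L+\lambda I$. Then the expected Kullback–Leibler divergence satisfies*

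$$E\,KL\{\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\hat\Sigma)\}\le402\,d(L+1)^{3/2}/n.$$

The divergence is convex in $\hat\Sigma^{-1}$ and additive over observations, so its expectation is at most $\sum w_tD_t/(2n)$. The corollary follows from (3·1) and (3·4).

We now remove the need to know $L$. Put

$$r=N+|x|^2,\qquad h=3+\log_2\log r.$$

For each integer $j$, let $\chi_j(x)=\cos\{\frac12\pi(h-j)\}$ if $|h-j|<1$, and $\chi_j(x)=0$ otherwise. At most two of these are nonzero, and they are the cosine and sine of a common angle. Hence

$$\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2=\tfrac14\pi^2|\nabla h|^2\tag{3·5}$$

almost everywhere. Also

$$4\log r<2^j<16\log r\quad\text{whenever }\chi_j(x)\ne0.\tag{3·6}$$

Let $\delta^+=\{1-(N-2)/|x|^2\}^+x$ be the positive-part James–Stein rule, and let $\epsilon=\min\{1,64/(N-2)^2\}$. Our rule is

$$\delta^1=(1-\epsilon)\sum_j\chi_j^2\,(I-\hat B_{2^j})x+\epsilon\,\delta^+.\tag{3·7}$$

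It requires at most two runs of the sequence, and reduces to $\delta^+$ when $N\le10$.

**THEOREM 2.** *There is an absolute constant $C$ such that, for every $\mathcal L$ and every $A\ge0$ in $\mathcal L$,*

$$REG(A,\delta^1)\le Cd(\log\tau)^{1/2}.$$

*Proof.* The risk of $\delta^+$ is below $N$, and $\epsilon N\le10$. By convexity,

$$REG(A,\delta^1)\le10+\sum_jE_A\{\chi_j^2|(\hat B_{2^j}-B)x|^2\}.$$

At most six values of $j$ satisfy $\log\tau\le2^j\le32\log\tau$. By Theorem 1, each contributes at most $200d(1+32\log\tau)^{1/2}$.

If $\chi_j\ne0$ for any other $j$, then (3·6) shows that $r>\tau^2$ or $r^4<\tau$. On these events we use $|(\hat B_{2^j}-B)x|^2\le|x|^2\le r$. The first contributes at most $E_A(r^2)/\tau^2\le6$.

The second event is empty unless $N\le\tau^{1/4}$, and then $\Sigma$ has an eigenvalue of at least $\tau^{3/4}$. Considering the corresponding co-ordinate of $x$ gives $\operatorname{pr}(|x|^2\le\tau^{1/4})\le\tau^{-1/4}$. This event therefore contributes at most one. ∎

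The factor $d$ cannot be reduced in general. For $2\le d\le N$, let $\mathcal L$ consist of the diagonal matrices whose last $N-d+1$ diagonal entries are equal. Choose the first $d-1$ prior variances independently to be 0 or 1, with equal probabilities, and let the rest be zero. For $i<d$, the Bayes estimate $\delta_i^A$ is then either $0$ or $\frac12x_i$. By (1·3), every rule has average regret at least $(d-1)E\operatorname{var}(\delta_1^A\mid x_1)$, a positive absolute constant times $d-1$.

If it is known that $\Sigma\le\kappa I$, with $\kappa\ge e$, the order $d$ is attained for bounded $\kappa$. Restrict $\mathcal K$ to $S\le\kappa I$, and take $L=\log\kappa$, $P_0=I/\kappa$ and $P_t=B_t$ for $t\ge1$. The proof of Theorem 1 applies with the terms in $\lambda$ deleted, and gives regret at most $200d(1+\log\kappa)^{1/2}$ for the rule $(I-\hat B_L)x$.

## 4. THE RISK FUNCTION $R(\theta,\delta^1)$

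In this section $\theta$ is fixed and arbitrary. The excess of the loss of $x-u$ over that of $x$ is

$$\Delta(u)=|u|^2-2u'(x-\theta),$$

a convex function of $u$.

**LEMMA 3.** *For any $L\ge1$ and any Lipschitz function $\chi(x)$ of compact support,*

$$E_\theta\{\chi^2\Delta(\hat B_Lx)\}\le2\lambda N\,E_\theta(\chi^2)+16\,E_\theta|\nabla\chi|^2.$$

*Proof.* Put

$$u=\hat B_Lx,\qquad Q_1=\sum_tw_tE_\theta(\chi^2|u_t|^2),\qquad Q_2=E_\theta(\chi^2\operatorname{tr}\hat B_L).$$

Convexity gives $E_\theta(\chi^2|u|^2)\le Q_1$. Taking $G=I$ and $v=0$ in (2·7) gives $E_\theta(\chi^2|\xi|^2)\le Q_1/16$. Integration by parts and (2·8) show that

$$E_\theta\{\chi^2u'(x-\theta)\}=Q_2+E_\theta(\chi^2\xi'u)+2E_\theta(\chi\,u'\nabla\chi).$$

By the Cauchy–Schwarz inequality,

$$E_\theta\{\chi^2\Delta(u)\}\le\tfrac32Q_1-2Q_2+4\big(Q_1E_\theta|\nabla\chi|^2\big)^{1/2}\le\tfrac74Q_1-2Q_2+16E_\theta|\nabla\chi|^2.$$

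From (2·5), $B_0=0$ and $w_t=(1+\eta)w_{t-1}$, we have $Q_1\le(1+\eta)Q_2+\lambda NE_\theta(\chi^2)$. The lemma follows because $\frac74(1+\eta)<2$. ∎

**THEOREM 3.** *For every $\mathcal L$ and every $\theta$, $R(\theta,\delta^1)<N$. If $N\ge11$, then*

$$R(\theta,\delta^1)\le N-6E_\theta(1/r).\tag{4·1}$$

*Proof.* It is known that $R(\theta,\delta^+)\le N-(N-2)^2E_\theta|x|^{-2}$ (James & Stein, 1961; Baranchik, 1964). This settles the case $N\le10$.

For $N\ge11$, apply Lemma 3 with $\chi=\chi_j$ and $L=2^j$, and sum over $j$. By (3·6), $e^{-2^j}\le r^{-4}$ wherever $\chi_j\ne0$. Also $|\nabla h|^2\le4/\{r(\log2\,\log r)^2\}$. Using (3·5) and $r\ge N\ge11$, we find

$$E_\theta\Delta\Big(\sum_j\chi_j^2\hat B_{2^j}x\Big)\le E_\theta\big(2Nr^{-4}+4\pi^2|\nabla h|^2\big)\le58\,E_\theta(1/r).$$

By convexity, $R(\theta,\delta^1)-N\le58E_\theta(1/r)-64E_\theta|x|^{-2}$, which implies (4·1). ∎

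## 5. COMPUTATION

We use the following consequence of the work of Lovász & Vempala (2006, 2007) on rounding and sampling log-concave densities; see Kook & Vempala (2024) for faster algorithms. Let a convex body in $d$ dimensions contain a known ball of radius one and have diameter at most $\rho$. Let $U$ be convex on it, with Lipschitz constant at most $\rho$. Then one can generate a point of the body whose distribution is within total variation distance $\gamma$ of the density proportional to $e^{-U}$. The number of operations, membership tests and evaluations of $U$ is polynomial in $d$, $\log\rho$ and $\log(1/\gamma)$.

**THEOREM 4.** *There is a version of $\delta^1$, computed in polynomial time, whose risk is below $N$ for every $\theta$ and whose regret satisfies the bound of Theorem 2, with $C$ increased by one.*

*Proof.* We may assume $N\ge11$. Give $\mathcal L$ the Frobenius norm. The function $x'S^{-1}x$ is convex in $S>0$, so the function $U$ of Lemma 1 is convex. Its Lipschitz constant is at most $2r$. Evaluating $U$ and testing $S\ge I$ are routine matrix computations.

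Taking $\Sigma=I$ in (2·4) gives

$$E_{t-1}\operatorname{tr}S_t\le\rho_0=e^L(d/\beta_1+2r).$$

Restricting $\mathcal K$ to $\operatorname{tr}S\le\rho_0/\gamma$ therefore changes (1·4) by at most $\gamma$ in total variation. For $\gamma\le\frac12$, the restricted set contains the unit ball about $2I$ and has diameter at most $2\rho_0/\gamma$.

Take $\gamma=1/(4Tr^3)$. Since $L\le16\log r$ and $d\le N^2$, (2·2) shows that $\log(\rho_0/\gamma)=O(\log r)$. There are $O(\log r\log N)$ draws in all, so the total time is polynomial.

Each draw has conditional error at most $2\gamma$, and there are at most two runs. Given $x$, the exact and computed rules can thus be coupled to agree with probability at least $1-r^{-3}$. Both have the form $(I-\hat B)x$ with $0\le\hat B\le I$. The regret changes by at most $E_A(|x|^2/r^3)\le1$.

To compare the risks, put $Y=|x-\theta|^2/N$. The two values of $\Delta$ differ by at most $|x|^2+2|x||x-\theta|\le2|x|^2+NY$. Also $N+|\theta|^2\le2r(1+Y)$. The risks therefore differ by at most

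$$E_\theta\Big(\frac{2+Y}{Nr}\Big)\le\frac{2E\{(1+Y)(2+Y)\}}{N(N+|\theta|^2)}\le\frac{14}{N(N+|\theta|^2)}\le\frac{28}NE_\theta(1/r).$$

The last step is Jensen's inequality, with $E_\theta(r)=2N+|\theta|^2$. This difference is smaller than the margin in (4·1). ∎

The rules with fixed $L$ can be computed in the same way, the time now being polynomial in $L$ as well. A coupling error of $(re^L)^{-3}$ adds at most one to the bounds of Theorem 1 and its corollary, the latter before division by $n$.

## 6. UNKNOWN PRIOR MEAN OR ERROR VARIANCE

Suppose that $\theta\sim\mathcal N(\mu,A)$, where $\mu$ is unknown but lies in a given subspace of dimension $m\le N-3$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of this subspace. Apply $\delta^1$ to $Q'x$, with the space $Q'\mathcal LQ$, and leave the other $m$ co-ordinates unchanged. The resulting rule dominates $\delta^0$.

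Its regret, relative to the Bayes rule with both $\mu$ and $A$ known, is at most $m+Cd(\log\tau)^{1/2}$. To see this, put $\Pi=Q(Q'\Sigma Q)^{-1}Q'$. The error of $(I-\Pi)x$ has mean zero and is independent of $Q'x$, so the regret of $\delta^1$ for $Q'x$ simply adds to that of $(I-\Pi)x$. The latter is $\operatorname{tr}(B-\Pi)$, and $B-\Pi$ has rank $m$ and norm at most one.

Suppose instead that the error covariance is $\sigma^2I$, with $\sigma^2$ unknown, and that an independent $v\sim\sigma^2\chi_n^2$ is available. Now $\Sigma=\sigma^2I+A$. Assume the bounds $\sigma^2\ge1$ and $\operatorname{tr}\Sigma\le e^L$ are known. Following Efron & Morris (1972, §4), use

$$x-\hat\sigma^2\hat B_Lx,\qquad\hat\sigma^2=v/(n+2).$$

The first two moments of $\hat\sigma^2/\sigma^2$ both equal $a=n/(n+2)$. The regret, in units of $\sigma^2$, is therefore

$$a\sigma^2E_A|(\hat B_L-B)x|^2+(1-a)\sigma^2\operatorname{tr}B\le\ell+\frac2{n+2}\,\sigma^2\operatorname{tr}B,$$

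because $\sigma^2I\le\Sigma$. Theorem 1 bounds $\ell$, and $\sigma^2\operatorname{tr}B$ is the possible saving. Thus ignorance of $\sigma^2$ adds at most $2/(n+2)$ to our bound on the relative savings loss.

## 7. APPLICATION TO UNBALANCED LAYOUTS

In model (1·1), Theorem 4 gives regret $O\{p^2(\log\tau)^{1/2}\}$, with $\tau=N+\sum\operatorname{tr}(F_iA_0F_i')$. The designs need not have rank $p$, nor need they be drawn from any distribution. Taking the $F_i$ to be co-ordinate selections covers vector observations with any fixed pattern of missing entries, the loss being summed over the observed entries. The matrix $A_0$ may be singular, and need not be identifiable.

For an example without independent blocks, consider a two-way table with $n_{ij}\ge0$ observations in cell $(i,j)$. Each observation is a $p$-vector with identity error covariance. Let the cell mean be the sum of a row effect, a column effect and an interaction, all independent and normal with mean zero. Their three $p\times p$ covariance matrices are unknown.

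For the nonempty cells, let $x_{ij}$ be $n_{ij}^{1/2}$ times the cell average. This is of the form (1·2), with $d\le\frac32p(p+1)+1$. The rule $\delta^1$ dominates the cell averages under squared error weighted by $n_{ij}$. Its regret is again $O\{p^2(\log\tau)^{1/2}\}$. The size of the table, the cell counts and the pattern of empty cells enter this bound only through $\log\tau$.

## 8. THE BEST LINEAR RULE FOR A FIXED MEAN

Return to (1·1), and write $\delta^{A_0}$ for the Bayes rule corresponding to $A_0$. With identical designs, the risk formula of Efron & Morris (1972) and Jensen's inequality show that their rule is within $2p(p+1)$ of $\inf_{A_0}R(\theta,\delta^{A_0})$ for every $\theta$; see Matsuda (2024). It is natural to ask for the same with unequal designs. We ask for much less, namely

$$R(\theta,\delta)\le\inf_{\operatorname{tr}A_0\le p^3}R(\theta,\delta^{A_0})+p^ck^{1-\alpha}\tag{8·1}$$

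for some fixed $c>0$ and $0<\alpha\le1$. We require this only for large $p$, for $2\times p$ designs with entries in $\{0,1,-1\}$, and for $|\theta|^2\le kp^2$.

Without a limit on computation this is easy. A grid of $\exp[O\{p^2\log(kp)\}]$ matrices $A_0$ approximates all the risks in (8·1) to within one. Aggregation over the grid (Bellec, 2018, Theorem 2.1) then gives a remainder of $O\{p^2\log(kp)\}$.

In the problem of *learning parity with noise*, one sees $k$ independent pairs $(a_i,y_i)$, with $a_i$ uniform on $\{-1,1\}^n$. Under the null hypothesis, $y_i$ is a fair sign independent of $a_i$. Under the alternative,

$$y_i=e_i\prod_{j\in\mathcal S}a_{ij},$$

where $\mathcal S$ is an unknown set and the $e_i$ are independent signs with mean $\frac12$.

The standard hardness assumption (Blum et al., 1993) implies the following. For $k$ polynomial in $n$, no polynomial-time test has power exceeding its size by $1/n$ for all $\mathcal S$ and all large $n$. We take this statement as our assumption, with time measured as in §1. The reduction below, like that of Kalai et al. (2008) for halfspaces, exploits the fact that a linear form carries a little information about a parity.

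**THEOREM 5.** *If learning parity with noise is hard in this sense, then there are no $c$ and $\alpha$ for which a polynomial-time rule satisfies* (8·1).

*Proof.* Suppose that $\delta$ is such a rule. Put

$$p=n+2,\qquad\gamma=\frac1{160\,n^{1/2}},\qquad V=4/\gamma,$$

and let $k$ be the least integer exceeding both $n^2$ and $p^{(c+1)/\alpha}$. Then $p^ck^{-\alpha}\le1/p=o(\gamma)$.

Given $(a_i,y_i)$, draw two independent standard normal variables $g_i,h_i$, conditioned on $g_ih_i$ having sign $y_i$. Set

$$F_i=\begin{pmatrix}1&0&0'\\0&1&a_i'\end{pmatrix},\qquad\theta_i=\begin{pmatrix}g_i\\V^{1/2}h_i\end{pmatrix},$$

and draw $x_i\sim\mathcal N_2(\theta_i,I)$. Give the designs and $x$ to $\delta$, and compute $W=|\delta-\theta|^2/k$. Reject the null hypothesis if $W\le\frac32-\frac38\gamma$.

Under the null hypothesis, the $\theta_i$ are independent normal vectors with covariance $\operatorname{diag}(1,V)$, independent of the designs. Given the input to $\delta$, their co-ordinates are independent and normal with variances $\frac12$ and $V/(1+V)$. A noncentral $\chi^2_1$ variable is stochastically larger than a central one. Hence $W$ is stochastically at least a variable with mean $\frac32-1/(1+V)\ge\frac32-\frac14\gamma$ and variance at most $5/(2k)$. By Chebyshev's inequality, the size of the test is at most $160/(k\gamma^2)=O(1/n)$.

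Under the alternative, let $\nu\in\{0,1\}$ have the parity of $|\mathcal S|$, and put $s_i=\sum_{j\in\mathcal S}a_{ij}-\nu$. The event $s_i=0$ has probability at least $1/(2n^{1/2})$. On it, $\prod_{j\in\mathcal S}a_{ij}$ equals the fixed sign $\zeta=(-1)^{(|\mathcal S|-\nu)/2}$. Define

$$\Omega=\begin{pmatrix}1&\zeta V^{1/2}/\pi\\\zeta V^{1/2}/\pi&V\end{pmatrix},\qquad A_0=\begin{pmatrix}\Omega&0\\0&0\end{pmatrix}+n^2ww',$$

where $w'=(0,-\nu,1_{\mathcal S}')$ and $1_{\mathcal S}$ is the indicator vector of $\mathcal S$. Then $\operatorname{tr}A_0\le p^3$ for large $n$, and

$$F_iA_0F_i'=\Omega+\operatorname{diag}(0,n^2s_i^2).$$

Given $a_i$, both $g_i$ and $h_i$ have second moment one, and $E(g_ih_i\mid a_i)=\pi^{-1}\prod_{j\in\mathcal S}a_{ij}$. If $s_i=0$, the second moment matrix of $\theta_i$ is therefore $\Omega$. The expected loss of $\delta^{A_0}$ in that problem is

$$2-\operatorname{tr}(I+\Omega)^{-1}\le2-\Big\{2-\frac V{\pi^2(1+V)}\Big\}^{-1}\le\frac32-\frac1{80}.$$

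If $s_i\ne0$, direct inversion shows that $(I+F_iA_0F_i')^{-1}$ is within $V/n^2$ of $\operatorname{diag}(\frac12,0)$ in norm. The rule which halves the first co-ordinate and retains the second has expected loss $\frac32$. Since $E(|x_i|^2\mid a_i)=3+V$, the expected loss of $\delta^{A_0}$ is $\frac32+O(V^{3/2}/n^2)=\frac32+o(\gamma)$.

Averaging over the two cases gives

$$E\{R(\theta,\delta^{A_0})\}/k\le\tfrac32-\gamma+o(\gamma).$$

The event $\mathcal E=\{|\theta|^2\le kp^2\}$ fails with probability at most $(1+V)/p^2=o(\gamma)$. By (8·1), $E(W1_{\mathcal E})\le\frac32-\frac12\gamma$ for large $n$. Markov's inequality now shows that the power is at least $\frac1{12}\gamma-o(\gamma)$.

We may abandon the computation if $|x|^2>kp^2$, which changes these probabilities by $o(\gamma)$. The test then runs in polynomial time. Its power exceeds its size by more than $1/n$ for large $n$, uniformly in $\mathcal S$, which contradicts the assumption. ∎

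For the same designs and the same matrices $A_0$, Theorem 4 gives regret $O[p^2\{\log(kp)\}^{1/2}]$ in polynomial time when the coefficients are drawn from the prior. Under the hardness assumption, then, an efficient rule can be safe for every $\theta$ and nearly optimal for every normal prior in the family. It cannot also be nearly as good as the best of those Bayes rules at every $\theta$.
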